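# Scheduling equal-length jobs with release dates on uniform machines: a complexity dichotomy in the number of speeds

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nonpreemptive scheduling of equal-length jobs with release dates on uniform machines, where the number of machines and the job length are part of the input. We show that total completion time can be minimized in polynomial time if the machines have at most two different speeds. The same holds for total weighted tardiness and maximum lateness on *ordered* instances, in which the jobs can be numbered such that release dates and due dates are nondecreasing and weights are nonincreasing. The algorithm rounds the time-indexed LP-relaxation without loss. For every fixed choice of three different rational speeds, all these problems are strongly NP-hard. Without the ordering, total weighted completion time, total tardiness, and maximum lateness are strongly NP-hard for every fixed pair of different rational speeds, even if only one machine is fast.

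**Keywords** Equal-length jobs · Uniform machines · Time-indexed formulation · Computational complexity

## 1 Introduction

We are given $n$ jobs $J_1,\dots,J_n$ of a common length $p$, and $m$ machines. A machine of speed $v$ needs an uninterrupted period of length $p/v$ for a job and handles one job at a time. Job $J_j$ has a release date $r_j$, a due date $d_j$, and a weight $w_j\ge0$. If it is completed at time $C_j$, then its flow time is $C_j-r_j$, its lateness is $L_j=C_j-d_j$, and its tardiness is $T_j=\max\{0,L_j\}$. In the notation of Graham et al. (1979), we study $Q|r_j,p_j=p|\gamma$ for several objectives $\gamma$.

Much is known for identical machines. Simons (1983) decides in polynomial time whether given deadlines can be met, which settles $L_{\max}$. Baptiste (2000) minimizes $\sum w_jC_j$ and $\sum T_j$ for fixed $m$ by dynamic programming. Brucker and Kravchenko (2008) minimize $\sum w_jC_j$ for arbitrary $m$ by linear programming. Van den Akker et al. (2010), building on Verma and Dessouky (1998), show that the time-indexed LP-relaxation solves $\sum w_jT_j$ for arbitrary $m$ in four cases: equal due dates, equal weights, equal release dates, and equally ordered release dates and due dates. On the negative side, Heeger and Molter (2024) prove that minimizing the number of late jobs is NP-hard for arbitrary $m$.

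For uniform machines, Dessouky et al. (1990) give efficient algorithms when all release dates are equal. With arbitrary release dates, they minimize the makespan in $O(n\log n)$ time and $\sum C_j$ in $O(mn^{2m+1})$ time. As far as we know, the literature leaves open the complexity of $\sum C_j$, $\sum w_jC_j$, $\sum T_j$, and $L_{\max}$ for arbitrary $m$. We refer to Kravchenko and Werner (2011) for a survey.

We start from the work of van den Akker et al. (2010) and ask how far the machines may differ before the LP-approach, or any other polynomial method, fails. Fix a finite set of positive rational speeds. An instance specifies the jobs, the length $p$, and the number of machines of each speed, which may be zero. We call an instance *ordered* if the jobs can be numbered such that

$$r_1\le\dots\le r_n,\qquad d_1\le\dots\le d_n,\qquad w_1\ge\dots\ge w_n,$$

where data that do not occur in the objective are ignored. For example, every instance of total completion time or maximum flow time is ordered. Table 1 lists our results. Each entry depends only on the number of speeds and not on their values.

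**Table 1** Complexity of $Q|r_j,p_j=p|\gamma$ for a fixed set of speeds. P means polynomially solvable, and hard means strongly NP-hard

| Objective | Instances | One speed | Two speeds | Three or more speeds |
|---|---|---|---|---|
| $\sum C_j$ | all | P (known) | P (Theorem 1) | hard (Theorem 3) |
| $\sum w_jC_j$, $\sum T_j$, $\sum w_jT_j$ | ordered | P (known) | P (Theorem 1) | hard (Theorem 3) |
| $L_{\max}$ | ordered | P (known) | P (Theorem 1) | hard (Theorem 4) |
| $\sum w_jC_j$, $\sum T_j$, $L_{\max}$ | all | P (known) | hard (Theorem 2) | hard (Theorem 2) |

We use two ideas from earlier work. The first is to round cumulative counts, as in the regular sequences of Hajek (1985) and their application to routing by Altman et al. (2000). For identical machines, cumulative counts were exploited by Dürr and Hurand (2011). The second idea comes from Heeger and Molter (2024): a busy machine stores information in a small offset of its start times, and a construction is repeated until the offsets stop changing. Theorem 2 adapts their reduction. Theorem 3 needs a different construction, because it has neither weights nor due dates to tell the jobs apart.

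In Sect. 2 we state the time-indexed model, and in Sect. 3 we show how to round it for two speeds. In Sect. 4 we drop the ordering assumption. Section 5 deals with three speeds, and Sect. 6 contains our conclusions.

## 2 Problem formulation

Machines of equal speed form a *class*. Class $i$ has $m_i$ machines, on which a job takes $q_i$ time units, and $q_1<q_2<\cdots$. For the positive results we allow each job $J_j$ to have a deadline $\bar d_j\le\infty$ and a nondecreasing cost function $f_j$, whose rational values can be computed in polynomial time. The objective is $\sum f_j(C_j)$.

**Definition 1** Such an instance is *ordered* if the jobs can be numbered such that $r_1\le\dots\le r_n$, $\bar d_1\le\dots\le\bar d_n$, and each function $g_j=f_j-f_{j+1}$ is nondecreasing, where $f_{n+1}=0$.

This covers the ordered instances of $\sum w_jC_j$ and $\sum w_jT_j$ from Sect. 1, since there the slope of $f_j$ is nowhere smaller than that of $f_{j+1}$. It also covers the sum of squared flow times.

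Starting a job earlier on its machine never increases the cost. Hence we may assume that the completion times on class $i$ belong to

$$K_i=\{r_j+kq_i: 1\le j,k\le n\}.$$

For $t\in K_i$ with $r_j+q_i\le t\le\bar d_j$, let $x_{j,i,t}$ indicate that $J_j$ is completed at time $t$ on class $i$. All other $x_{j,i,t}$ are zero. The model is

$$\min\sum_{j,i,t}f_j(t)\,x_{j,i,t}$$

subject to

$$\sum_{i,t}x_{j,i,t}=1\quad\text{for all }j,\tag{1}$$

$$\sum_j\ \sum_{t-q_i<t'\le t}x_{j,i,t'}\le m_i\quad\text{for all }i\text{ and }t\in K_i,\tag{2}$$

$$x_{j,i,t}\in\{0,1\}.\tag{3}$$

The LP-relaxation replaces (3) by $x_{j,i,t}\ge0$. Inequality (2) extends to every real $t$, as we see by applying it to the largest element of $K_i$ that does not exceed $t$.

## 3 Converting fractional solutions for two speeds

In this section the instance is ordered and there are two classes, one of which may be empty. For a solution $x$ of the LP-relaxation and $0\le b\le n$, put

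$$y_{i,b}=\sum_{j\le b}\sum_t x_{j,i,t},\qquad z_{i,b}(t)=\sum_{j\le b}\sum_{t'\le t}x_{j,i,t'}.$$

Thus $y_{i,b}$ is the amount of the first $b$ jobs that goes to class $i$, and $z_{i,b}(t)$ is the part of it that is completed by time $t$. Writing $\xi^+=\max\{0,\xi\}$, we define

$$\Psi_{i,b,t}(y)=\min\Big\{y_{i,b},\ \min_{1\le a\le b}\Big(y_{i,a-1}+m_i\big\lfloor (t-r_a)^+/q_i\big\rfloor\Big)\Big\}.$$

**Lemma 1** *Every solution of the LP-relaxation satisfies $z_{i,b}(t)\le\Psi_{i,b,t}(y)$ for all $i$, $b$, and real $t$.*

*Proof* Clearly $z_{i,b}(t)\le y_{i,b}$. Fix $a\le b$ and let $k=\lfloor(t-r_a)^+/q_i\rfloor$. The jobs before $J_a$ contribute at most $y_{i,a-1}$. The others contribute only at times in $[r_a+q_i,t]\subseteq(t-kq_i,t]$. By (2), they contribute at most $km_i$. □

Given an assignment of jobs to classes, we define its *FIFO schedule* as follows. The jobs of each class are dealt cyclically to its machines in order of index, and each job starts as early as possible.

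**Lemma 2** *Suppose that an assignment sends $y_{i,b}$ of the first $b$ jobs to class $i$, for all $i$ and $b$. Then its FIFO schedule completes at least $\Psi_{i,b,t}(y)$ of these jobs by time $t$.*

*Proof* Let $j_1<j_2<\cdots$ be the indices of the jobs on class $i$. We have

$$C_{j_l}=\max\{r_{j_l},C_{j_{l-m_i}}\}+q_i,$$

where the second term in the maximum is absent for $l\le m_i$. By induction, $C_{j_l}$ is nondecreasing in $l$.

Let $z$ of the first $y_{i,b}$ jobs on this class be completed by time $t$. If $z=y_{i,b}$, we are done. Otherwise $j_{z+1}\le b$ and $C_{j_{z+1}}>t$. Follow the machine of this job backwards to a job that starts at its release date. This gives $k\ge0$ and $a=j_{z+1-km_i}$ with $C_{j_{z+1}}=r_a+(k+1)q_i$. Hence $\lfloor(t-r_a)^+/q_i\rfloor\le k$. Since $y_{i,a-1}=z-km_i$, we obtain $\Psi_{i,b,t}(y)\le z$. □

ROUNDING ALGORITHM

- Compute an optimal solution of the LP-relaxation and its values $y_{1,b}$.
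- Assign $J_b$ to class 1 if $\lfloor y_{1,b}\rfloor>\lfloor y_{1,b-1}\rfloor$, and to class 2 otherwise.
- Return the FIFO schedule.

**Theorem 1** *Consider an ordered instance with at most two speeds. If the LP-relaxation is feasible, then the Rounding Algorithm returns a schedule that meets all deadlines and whose cost equals the LP optimum. Consequently, with at most two speeds, $\sum C_j$ and the ordered cases of $\sum w_jC_j$, $\sum T_j$, $\sum w_jT_j$, and $L_{\max}$ are polynomially solvable. The speeds may be part of the input.*

*Proof* Let $t_1<\dots<t_\omega$ be the elements of $K_1\cup K_2$. Since $f_j=\sum_{b\ge j}g_b$, summation by parts shows that every solution of the LP-relaxation has cost

$$\sum_jf_j(t_\omega)-\sum_{b=1}^n\sum_{l<\omega}\big(g_b(t_{l+1})-g_b(t_l)\big)\big(z_{1,b}(t_l)+z_{2,b}(t_l)\big).\tag{4}$$

The differences of $g_b$ in (4) are nonnegative.

Let $y$ and $z$ belong to the optimal solution. For $\theta\in[0,1)$ define

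$$\rho_1^\theta(\xi)=\lfloor\xi+\theta\rfloor,\qquad\rho_2^\theta(\xi)=\lceil\xi-\theta\rceil.$$

Both maps are nondecreasing, commute with the addition of an integer, and have average $\xi$ over $\theta$. The sequence $\rho_1^\theta(y_{1,b})$ starts at zero and has increments 0 or 1. Assign $J_b$ to class 1 exactly when the increment at $b$ is 1, and let $\mathcal S_\theta$ be the FIFO schedule.

Because $y_{1,b}+y_{2,b}=b$, we have $b-\rho_1^\theta(y_{1,b})=\rho_2^\theta(y_{2,b})$. So for both values of $i$, class $i$ receives $\rho_i^\theta(y_{i,b})$ of the first $b$ jobs. By Lemmas 2 and 1, the number of them completed by time $t$ is at least

$$\Psi_{i,b,t}\big(\rho_i^\theta(y)\big)=\rho_i^\theta\big(\Psi_{i,b,t}(y)\big)\ge\rho_i^\theta\big(z_{i,b}(t)\big).\tag{5}$$

If $\bar d_b$ is finite, then $z_{i,b}(\bar d_b)=y_{i,b}$, since the deadlines are ordered. Thus (5) shows that $\mathcal S_\theta$ meets all deadlines. It is therefore an integral solution, and it costs at least the LP optimum.

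Averaging (5) over $\theta$ and using (4), we see that the average cost of $\mathcal S_\theta$ is at most the LP optimum. Since $\mathcal S_\theta=\mathcal S_0$ on an interval of positive length, $\mathcal S_0$ attains the LP optimum. This is the schedule that the algorithm returns.

The LP has $O(n^3)$ variables and $O(n^2)$ constraints, so the algorithm is polynomial. Finally, the optimal value of $L_{\max}$ has the form $L=t-d_j$ with $t\in K_1\cup K_2$. We test each such value using $f_j=0$ and $\bar d_j=d_j+L$. □

## 4 Arbitrary due dates or weights

We now show that two speeds suffice for hardness when the instance need not be ordered. In all our reductions the speeds are fixed, and we first choose an integer $p$ such that the $q_i$ are integers. The dates will be multiples of a number $\varepsilon$, where $1/\varepsilon$ is a polynomially bounded integer. Multiplying $p$ and all dates by $1/\varepsilon$ then gives integral data of polynomial magnitude without changing the speeds.

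We reduce from VERTEX COVER (Karp 1972). Let the graph have vertices $1,\dots,\nu$ and at least one edge, and let $1\le\kappa\le\nu$ be the size of the desired cover. Let $e_0,\dots,e_{\mu-1}$ consist of $\kappa\nu+1$ consecutive copies of the edge list. We use one fast machine and $\kappa$ slow machines. With $D=2q_1q_2$, the jobs are the following.

- For $0\le\ell<\mu$ and $1\le h\le2q_2-2$, there is a *blocker* with $r=\ell D+(h+\frac12)q_1$ and $d=r+q_1$.
- For $0\le\ell<\mu$ and both $u\in e_\ell$, there is an *edge job* with $r=\ell D+\varepsilon u$ and $d=r+q_2$.
- For each multiple $t$ of $q_2$ in $[0,(\mu-1)D]$, there are *fillers* with $r=t$ and $d=t+q_2+\frac14$. Their number is $\kappa-1$ if $D$ divides $t$, and $\kappa$ otherwise.

Here $\varepsilon=1/(4\nu n)$, where $n$ is the number of jobs. The edge jobs and fillers released in $[t,t+\frac14]$ form *wave* $t$.

If the blockers are on time, then they occupy the fast machine throughout each interval $[\ell D+\frac32q_1,(\ell+1)D-\frac12q_1]$. Consider a job of wave $t$ on the fast machine, and let $\ell=\lfloor t/D\rfloor$. It can precede the $\ell$th blocked interval only if $t=\ell D$, and there is room for only one such job. If it follows that interval, then it is completed no earlier than $t+q_2+\frac12$. Hence:

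(∗) If the blockers are on time, then every other job on the fast machine is late and has flow time above $q_2$, except for at most one job in each wave $\ell D$.

**Lemma 3** *All jobs can be on time if and only if there is a vertex cover of size $\kappa$.*

*Proof* Given a cover, associate a slow machine with each of its vertices $u$. This machine starts a job at time $t+\varepsilon u$ in every wave $t$. In wave $\ell D$, choose an endpoint of $e_\ell$ in the cover and give its edge job to its machine. Start the other edge job at its release date on the fast machine. The fillers take the remaining places, and the blockers start at their release dates on the fast machine. All jobs are on time.

Conversely, suppose that all jobs are on time. A slow machine can process at most one job per wave. By (∗) and the sizes of the waves, it processes exactly one. If it starts this job at $t+o$, then the offset $o$ cannot decrease from one wave to the next. Give the machine the label $\min\{\nu,\lfloor o/\varepsilon\rfloor\}$.

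The labels change at most $\kappa\nu$ times in total, so they are all constant during some copy of the edge list. By (∗), each edge in this copy has an edge job on a slow machine. That job starts at its release date, so the label of the machine is an endpoint of the edge. The nonzero labels thus form a cover of size at most $\kappa$. □

Let there be $n_f$ fillers and $n_b$ blockers. Define

$$B_1=n_fq_2+\tfrac14,\qquad W_1=\lceil B_1\rceil/\varepsilon,\qquad B_2=B_1+W_1\mu(q_1+q_2),$$

$$W_2=\lceil B_2\rceil/\varepsilon,\qquad B_3=B_2+W_2n_bq_1.$$

Give weight 1 to the fillers, $W_1$ to the edge jobs, and $W_2$ to the blockers.

**Lemma 4** *There is a schedule with $\sum w_j(C_j-r_j)\le B_3$ if and only if there is a vertex cover of size $\kappa$.*

*Proof* In the schedule built from a cover, only fillers wait, and their total waiting time is at most $n\varepsilon\nu=\frac14$. Its cost is therefore at most $B_3$.

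Conversely, take a schedule of cost at most $B_3$. After moving all jobs as far to the left as possible, all times are multiples of $\varepsilon$. Each blocker has flow time at least $q_1$. Since $W_2\varepsilon>B_2$, equality holds, and the blockers are on time.

By (∗), the two edge jobs of a wave have total flow time at least $q_1+q_2$. Since $W_1\varepsilon>B_1$, their flow times are exactly $q_1$ and $q_2$. They are on time, and one of them is the exception in (∗).

Every filler therefore has flow time at least $q_2$. The total excess is at most $\frac14$, so the fillers are on time as well, and Lemma 3 applies. □

All numbers are polynomially bounded, which gives the following result.

**Theorem 2** *For every fixed pair of different rational speeds, $Q|r_j,p_j=p|\gamma$ is strongly NP-hard for $\gamma\in\{L_{\max},\sum T_j,\sum w_jC_j\}$, even if there is only one fast machine.*

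Since $\sum w_jC_j$ is weighted tardiness with all due dates zero, one faster machine makes three of the four cases of van den Akker et al. (2010) hard. The fourth case, with equal release dates, remains an assignment problem.

## 5 Three speeds

Fix integers $q_1<q_2<q_3$ and put $P=q_1q_2q_3$. In Sect. 5.1 we encode INDEPENDENT SET as a game with three kinds of tokens. In Sects. 5.2 and 5.3 we let the machines play this game.

### 5.1 A token game

Each of $N$ cells in a row holds one token of class 1, 2, or 3. A *program* is a sequence of instructions of two kinds:

- $\mathrm{swap}(c)$: the player may, but need not, exchange the tokens in cells $c$ and $c+1$;
- $\mathrm{test}(c,h)$: the token in cell $c$ must have class at least $h$.

The player chooses the initial row. A play is *successful* if it passes all tests.

**Lemma 5** *Given a graph on vertices $1,\dots,\nu$, we can construct in polynomial time a program on $N=\nu+2$ cells with the following properties.*

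(i) *No successful play has more than one token of class 1.*

(ii) *For every $\kappa$, there is a successful play with one token of class 1 and exactly $\kappa$ tokens of class 2 if and only if the graph has an independent set of size $\kappa$.*

*Proof* The program begins with $\mathrm{test}(2,3)$ and $\mathrm{test}(c,2)$ for $c=3,\dots,N$. This gives (i). If there is a token of class 1, then the row has the *standard form* $(1,3,\zeta_1,\dots,\zeta_\nu)$ with all $\zeta_a\in\{2,3\}$. It represents the vertex set $Z=\{a:\zeta_a=2\}$.

The subroutine $\mathrm{sweep}(c_0,u)$ has iterations $a=1,\dots,\nu$. With $c=c_0+a-1$, iteration $a$ consists of $\mathrm{swap}(c),\mathrm{test}(c,2)$. If $a=u$, these two instructions are preceded by $\mathrm{swap}(c),\mathrm{test}(c,3)$.

Before iteration $a$ we call cell $c$ the *carrier* and regard cell $c+1$ as vertex $a$. Afterwards, cell $c$ is vertex $a$ and cell $c+1$ is the carrier. The player may divide the two tokens between vertex and carrier in either way, subject to exactly two conditions. The vertex does not receive the token of class 1, and if $a=u$, then at least one of the two tokens has class 3.

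For an edge $\{u,u'\}$ we use the following block.

1. $\mathrm{swap}(1)$, $\mathrm{sweep}(2,u)$, $\mathrm{sweep}(1,u')$.
2. $\mathrm{swap}(\nu+1)$, $\mathrm{test}(\nu+2,3)$.
3. For $c=\nu,\dots,1$: $\mathrm{swap}(c)$, $\mathrm{test}(c+1,2)$.
4. For $c=\nu+1,\dots,2$: $\mathrm{swap}(c)$, $\mathrm{test}(c,3)$.

Suppose that a successful play enters this block in standard form. In one of the sweeps the carrier holds the token of class 1. It must keep that token, so this sweep leaves $Z$ unchanged and verifies that the corresponding endpoint is not in $Z$.

In the other sweep the carrier starts with a token of class 3, and by line 2 it also ends with one. Any token of class 2 that it picks up is thus put down at a higher vertex. Lines 3 and 4 force the row back into standard form without changing the represented set. Hence the block either increases $\sum_{a\in Z}a$, or leaves $Z$ unchanged and verifies that $\{u,u'\}\not\subseteq Z$.

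Conversely, if $\{u,u'\}\not\subseteq Z$, then the block can be passed without changing $Z$. The player uses the token of class 1 in the sweep of an endpoint outside $Z$ and lets each vertex keep its token.

A *round* consists of one block for each edge, and the program contains $\nu^2+1$ rounds. An independent set passes all of them. In any successful play, the sum $\sum_{a\in Z}a$ increases at most $\nu^2$ times. So $Z$ is constant during some round, and it is then independent. □

Let $1\le\kappa\le\nu$ be the size of the desired independent set, and put

$$N_1=1,\qquad N_2=\kappa,\qquad N_3=N-1-\kappa.$$

Both reductions use $m_i=N_iq_i$ machines of class $i$. We insert empty instructions into the program such that the instructions are numbered $0,\dots,\Lambda$, where $\Lambda$ is even and all even-numbered instructions are empty. Let $\Phi=4N+2\Lambda$.

A time $t$ has *step* $\lfloor t\rfloor$ and *phase* $(t-\lfloor t\rfloor)/\varepsilon$. A job starts and ends with the same phase. The start steps on a machine of class $i$ differ by at least $q_i$. Two jobs that start in steps $k$ and $k+q_i$ fit on such a machine if and only if the second phase is at least the first.

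We represent a token of class $i$ by a *crew* of $q_i$ machines of that class, which take turns to start one job per step. Crews of all classes thus work at the same rate and can take over each other's jobs. The next lemma will force the machines to work periodically.

**Lemma 6** *Let $X$ be a set of integers with pairwise distances at least $q$. Let $E$ be a positive multiple of $q$, and let $I$ be a set of at least $q$ consecutive integers. Each interval $[a,a+E)$ with $a\in I$ contains at most $E/q$ elements of $X$. If equality always holds, then $X$ coincides with a residue class modulo $q$ on the union of these intervals.*

*Proof* Split each interval into $E/q$ blocks of $q$ consecutive integers. A block contains at most one element of $X$, and exactly one in the case of equality. Any $q$ consecutive integers $e,\dots,e+q-1$ in the union form such a block: take the largest $a\in I$ with $a\le e$ and $a\equiv e\pmod q$. Comparing the blocks that start at $e$ and $e+1$ shows that $e\in X$ if and only if $e+q\in X$. □

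### 5.2 Total completion time

Minimizing total completion time is equivalent to minimizing total flow time. We use negative release dates, which can be removed by a shift. Put

$$H=(\Lambda+1)P,\qquad R=H+2Pq_3,\qquad R_i=R-2Pq_i.$$

Then $R_1>R_2>R_3=H$, and all three are multiples of $P$. In step $k$ we release $\sum_{i:|k|<R_i}N_i$ jobs. Let $n$ be the total number of jobs, and let $\varepsilon=1/(2n\Phi)$.

The release dates have phase 0 if $k<0$, and phase $\Phi$ if $k\ge H$. For $0\le\ell\le\Lambda$, *stage* $\ell$ consists of the steps $\ell P,\dots,\ell P+P-1$. Each of these steps has $N$ jobs, one for each cell. The job of cell $c$ has phase $4c+2\ell$, with two exceptions.

- If instruction $\ell$ is $\mathrm{swap}(c)$, then the phase of cell $c$ is increased by 2 throughout the stage.
- If instruction $\ell$ is $\mathrm{test}(c,h)$, then the phase of cell $c$ is decreased by 1 in the steps $\ell P+1,\dots,\ell P+q_h-1$.

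All phases lie in $[0,\Phi]$. The target value is

$$F=\sum_iN_iq_i(2R_i-1).$$

We must first rule out that a schedule gains by letting jobs wait for a faster machine.

**Lemma 7** *Every schedule with total flow time at most $F$ has the following properties.*

(a) *Each job starts at its release date.*

(b) *Within $(-R_i,R_i)$, the start steps of each machine of class $i$ coincide with a residue class modulo $q_i$.*

(c) *Each residue class modulo $q_i$ is used by exactly $N_i$ machines of class $i$.*

*Proof* Let $J_j$ be released in step $k_j$ and start in step $s_j\ge k_j$ on class $i(j)$. The number $F'=\sum_j(s_j-k_j+q_{i(j)})$ is an integer and is at most $F+n\varepsilon\Phi=F+\frac12$. Hence $F'\le F$.

Define $\tau_i(s)=(R_i-|s|)^+$. For $i=i(j)$ we have

$$\begin{aligned}2P(s_j-k_j+q_i)&=2P(s_j-k_j)+R-R_i\\&\ge2P(s_j-k_j)+R-|s_j|-\tau_i(s_j)\\&\ge(2P-1)(s_j-k_j)+R-|k_j|-\tau_i(s_j).\end{aligned}\tag{6}$$

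The first inequality is tight only if $|s_j|\le R_i$.

The value $\tau_i(s)$ counts the intervals $[a,a+R_i)$ with $a\in\{1-R_i,\dots,0\}$ that contain $s$. By Lemma 6, the start steps of one machine of class $i$ have total $\tau_i$-value at most $R_i^2/q_i$. Therefore

$$\sum_j\tau_{i(j)}(s_j)\le\sum_iN_iR_i^2.\tag{7}$$

The choice of release steps gives

$$\sum_j(R-|k_j|)=\sum_iN_i\sum_{|k|<R_i}(2Pq_i+R_i-|k|)=2PF+\sum_iN_iR_i^2.$$

Summing (6) now yields $2PF'\ge(2P-1)\sum_j(s_j-k_j)+2PF$. So $F'=F$, each $s_j$ equals $k_j$, and (6) and (7) are tight. The processing times alone add up to $F$, which proves (a). Tightness of (7) and Lemma 6 give (b).

We prove (c) by induction on $i$. For $i=1,2$ consider the steps $R_{i+1}<k<R_i$, and for $i=3$ the steps $0\le k<R_3$. There are at least $q_i$ of them. In each, $N_1+\dots+N_i$ jobs start. By tightness of (6), none starts on a class above $i$. By induction, the classes below $i$ take $N_1+\dots+N_{i-1}$ of them, which leaves $N_i$ for class $i$. □

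**Lemma 8** *There is a schedule with total flow time at most $F$ if and only if there is a successful play with $N_i$ tokens of class $i$ for $i=1,2,3$.*

*Proof* Given a play, let the crew of each token of class $i$ start one job at its release date in every step $k$ with $|k|<R_i$. In stage $\ell$ it takes the jobs of the cell that the token occupies after instruction $\ell$. Outside the stages, the jobs of a step are distributed arbitrarily over the active crews. The total flow time is $F$.

We check that the phases on each machine do not decrease. This is clear before the first stage and after the last one. Let the token be in cell $c$ in stage $\ell-1$.

- If $\ell$ is even, then its old phases are at most $4c+2\ell$, which is its new phase.
- If $\ell$ is odd, then its old phase is $4c+2\ell-2$. Its new phases are larger if it does not move left. If it does, its new phase is $4(c-1)+2\ell+2$, which equals the old one.

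Within a stage, a phase exceeds a later one only at a $\mathrm{test}(c,h)$, and the two steps are then less than $q_h$ apart. The crew has class at least $h$, so these jobs go to different machines. The schedule is feasible.

Conversely, take a schedule with total flow time at most $F$. By Lemma 7, the same $N$ machines start the jobs in each of the steps $0,P,\dots,\Lambda P$, and $N_i$ of them have class $i$. Regard these machines as tokens, placed after instruction $\ell$ in the cell whose job they start in step $\ell P$. By Lemma 7(b), their phases do not decrease during the stages.

A token in cell $c$ has phase at least $4c+2\ell-2$ in step $(\ell-1)P$. In step $\ell P$, a cell $c'<c$ has such a phase only if $c'=c-1$ and instruction $\ell$ is $\mathrm{swap}(c-1)$. The displacements of all tokens add up to zero. Hence either no token moves, or the two tokens named in a swap are exchanged.

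Finally, let instruction $\ell$ be $\mathrm{test}(c,h)$, and suppose that the token in cell $c$ has class $i<h$. It is still in cell $c$ after the empty instruction $\ell+1$. So the job that it starts in step $\ell P+q_i$ has a phase in $[4c+2\ell,4c+2\ell+2]$. But the jobs of that step have phases $4c+2\ell-1$ and $4c'+2\ell$ with $c'\ne c$. This contradiction shows that the play is successful. □

The construction has polynomial size, so Lemmas 5 and 8 give the following theorem.

**Theorem 3** *For every fixed choice of three different rational speeds, $Q|r_j,p_j=p|\sum C_j$ is strongly NP-hard. Hence so are the ordered cases of $\sum w_jC_j$, $\sum T_j$, and $\sum w_jT_j$.*

The reduction uses only $q_1$ machines of the highest speed. For speeds 4, 2, and 1 this is a single machine. The same construction shows, without any complexity assumption, that the exactness of the LP-relaxation ends at two speeds.

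**Corollary 1** *For every choice of three different rational speeds, there is an instance of total completion time whose LP optimum is smaller than the cost of every schedule.*

*Proof* Take the complete graph on four vertices and $\kappa=2$. Every schedule has total flow time above $F$.

Now split each token into two halves, and let a swap redistribute the four halves in its two cells, two to each cell. Start with the token of class 1 in cell 1, a token of class 3 in cell 2, and halves of classes 2 and 3 at every vertex. In each block, give both carriers halves of classes 1 and 3. A carrier and a vertex together then hold two halves of class 3, so both sweeps can be passed while all vertices and carriers keep their contents. Lines 2 to 4 restore the initial row.

Give each half its own crew, scheduled as in Lemma 8, and add these schedules with coefficient $\frac12$. The result satisfies (1) and (2) and has total flow time $F$. □

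### 5.3 Equally ordered release dates and due dates

It remains to treat $L_{\max}$. Before inserting the empty instructions, we now replace each test by $P$ copies, numbered $0,\dots,P-1$. Let $\Lambda$ and $\Phi$ refer to this longer program, and put $\varepsilon=1/(2\Phi)$ and $H=3P(\Lambda+1)$.

Stage $\ell$ now consists of the $3P$ steps from $b=3P\ell$ onward. Its $3NP$ jobs are given in Table 2, where $\sigma$ ranges over $0,\dots,P-1$ and $c$ over the cells. Note that $m=\sum_iN_iq_i\le NP$.

**Table 2** The jobs of stage $\ell$

| Jobs | Release date | Due date |
|---|---|---|
| opening job $(\ell,\sigma,c)$ | $b+\sigma+\varepsilon\alpha_\ell(\sigma,c)$ | $b+2P-\frac12$ |
| $NP-m$ fillers | $b+P$ | $b+2P-\frac12$ |
| closing job $(\ell,\sigma,c)$ | $b+P$ | $b+2P+\sigma+\varepsilon\beta_\ell(\sigma,c)$ |
| $m$ fillers | $b+2P$ | $b+4P-\frac12$ |

We put $\alpha_\ell(\sigma,c)=\beta_\ell(\sigma,c)=4c+2\ell$, with two exceptions.

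- If instruction $\ell$ is $\mathrm{swap}(c)$, then $\beta_\ell(\sigma,c)$ is increased by 2 for all $\sigma$.
- If it is copy $\sigma_0$ of $\mathrm{test}(c,h)$, then $\alpha_\ell(\sigma,c)$ is decreased by 1 for all $\sigma\ne\sigma_0$. Moreover, $\beta_\ell(\sigma,c)$ is decreased by 1 if $\sigma\equiv\sigma_0+q_i\pmod P$ for some $i<h$.

The instance is ordered: list the jobs by stage and by row of the table, and sort each row by the date that varies.

**Lemma 9** *All jobs can be on time if and only if the graph has an independent set of size $\kappa$.*

*Proof* An independent set gives a successful play. Let every crew start one job in each step $0,\dots,H-1$. If its token is in cell $c$ after instruction $\ell$, then its machines use phase $4c+2\ell$ in stage $\ell$, with two exceptions. At a $\mathrm{swap}(c)$ they add 2. At copy $\sigma_0$ of a $\mathrm{test}(c,h)$ they subtract 1, except for the machine that starts a job in step $b+\sigma_0$. As in Lemma 8, the phases on each machine do not decrease.

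The interval that this crew starts in step $b+\sigma$ receives opening job $(\ell,\sigma,c)$. The interval that it completes in step $b+2P+\sigma$ receives closing job $(\ell,\sigma,c)$. A crew of class $i$ has $P-q_i$ intervals between these two groups and $q_i$ after them, which receive the two kinds of fillers.

All dates are respected. The only case that needs an argument is a decreased $\beta_\ell(\sigma,c)$, where $\sigma\equiv\sigma_0+q_i\pmod P$ with $i<h$. The crew has class $i'\ge h$, and its excepted machine completes jobs only in steps congruent to $\sigma_0$ modulo $q_{i'}$. Since $0<q_i<q_{i'}$, that machine does not get this closing job.

Conversely, suppose that all jobs are on time. We first show that the machines work periodically. Fix $a\in\{0,\dots,P\}$ and put $e=a+H-P-1$. Exactly $Na$ jobs are released before step $a$, and $N(P-a)+m$ other jobs are due after step $e$. Each of the remaining $N(H-P)-m$ jobs, if it runs on class $i$, starts in a step in $[a,a+E_i)$, where $E_i=H-P-q_i$. By Lemma 6, these intervals admit at most

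$$\sum_im_iE_i/q_i=N(H-P)-m$$

starts in total. They are therefore full, and no other job starts in them. By Lemma 6 again, the start steps of each machine of class $i$ coincide with a residue class modulo $q_i$ on $[0,H-q_i)$.

The $Na$ jobs released before step $a$ are due by step $e$ and do not start in the full intervals, so they start before step $a$. Hence exactly $N$ machines start a job in each step $\sigma\in\{0,\dots,P-1\}$. Call this set of machines $M_\sigma$.

By periodicity, $Nk$ jobs start before step $k$ for $0\le k\le H-P$, and $Nk-m$ jobs are completed before step $k$ for $P\le k\le H$. For $b\le k\le b+P$, the first number equals the number of jobs released before step $k$. For $b+2P\le k\le b+3P$, the second equals the number of jobs due before step $k$. Consequently, the opening jobs $(\ell,\sigma,\cdot)$ start in step $b+\sigma$, and the closing jobs $(\ell,\sigma,\cdot)$ end in step $b+2P+\sigma$. Each machine of $M_\sigma$ runs one of each.

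Phases do not decrease while a machine works periodically. So if a machine runs opening job $(\ell,\sigma,c)$ and closing job $(\ell',\sigma',c')$ with $\ell\le\ell'$, then

$$\alpha_\ell(\sigma,c)\le\beta_{\ell'}(\sigma',c').\tag{8}$$

For $\ell=\ell'$ this gives $4c-1\le4c'+2$, and thus $c\le c'$. For $\sigma=\sigma'$ the map $c\mapsto c'$ is a permutation, so it is the identity. If a machine belongs to both $M_\sigma$ and $M_{\sigma'}$, then applying the inequality in both directions shows that it has the same cell in both. Each machine therefore has a single cell in stage $\ell$.

Fix $\sigma$ and regard the machines of $M_\sigma$ as tokens. Since $\alpha_{\ell-1}(\sigma,c)\ge4c+2\ell-3$, inequality (8) allows a move to the left from cell $c$ only to cell $c-1$, and only at a $\mathrm{swap}(c-1)$. As in Lemma 8, the moves follow the rules of the game.

Now let instruction $\ell$ be copy $\sigma$ of $\mathrm{test}(c,h)$, and suppose that the token in cell $c$ has class $i<h$. This machine also belongs to $M_{\sigma'}$ with $\sigma'\equiv\sigma+q_i\pmod P$, so it runs closing job $(\ell,\sigma',c)$. But $\beta_\ell(\sigma',c)<\alpha_\ell(\sigma,c)$, contrary to (8). Thus every $M_\sigma$ gives a successful play of the original program.

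A machine of class $i$ belongs to $P/q_i$ of the sets $M_\sigma$. On average, these sets therefore contain $m_i/q_i=N_i$ machines of class $i$. By Lemma 5(i), each contains exactly one machine of class 1. Some set contains at least $\kappa$ machines of class 2, and Lemma 5(ii) yields the independent set. □

**Theorem 4** *For every fixed choice of three different rational speeds, it is strongly NP-hard to decide whether all jobs can be on time, even if release dates and due dates are equally ordered. In particular, the ordered case of $Q|r_j,p_j=p|L_{\max}$ is strongly NP-hard for these speeds.*

*Proof* The instance of Lemma 9 is ordered, has $NH$ jobs, and has polynomially bounded data. □

## 6 Conclusion and further research

We have classified the problems of Table 1 for every fixed set of rational speeds. On ordered instances, the time-indexed LP-relaxation is exact for two speeds, and one pass of rounding produces an optimal schedule. Any third speed makes the problems strongly NP-hard. Without the ordering, a single faster machine already does so. In the settings of Theorems 2 and 4 it is hard to decide whether the optimal total tardiness is zero, so no polynomial algorithm has a finite approximation ratio for it unless P = NP.

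Three questions remain. The first is whether Theorem 2 also holds when the one exceptional machine is slower than the others. The second is whether total completion time is hard for three speeds when only one class has an unbounded number of machines; our reduction uses two such classes. The third is the complexity of the weighted number of late jobs for two speeds and equally ordered dates, which Definition 1 does not cover.
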